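\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\g}{\mathfrak g}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Universal stabilizers from noise]{Universal stabilizers for nonholonomic systems\\ from noise of machine learning type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A universal stabilizer is a single feedback law under which every feasible trajectory of a control system is asymptotically stable. By a theorem of Liz\'arraga, basic nonholonomic systems such as the unicycle have no regular deterministic universal stabilizer, even if the feedback may depend on time.

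We show that noise removes this obstruction. Every controllable driftless invariant system on a Lie group has an explicit, smooth, time-independent stochastic feedback which stabilizes every feasible trajectory, globally and almost surely. For systems with drift, the same holds for all bounded trajectories with bounded inputs, under a Lie algebraic condition which is also necessary. The feedback is gradient descent on the tracking error, with noise whose variance scales like the objective function.
\end{abstract}

\maketitle

\section{Introduction}

A standard task in control is to make a system
\begin{equation}\label{eq system}
\dot x = X_0(x) + \sum_{i=1}^k u_i\,X_i(x)
\end{equation}
follow a \emph{reference} $y_t$, which solves the same equation with a known input $v_t$. At time $t$, the controller sees $x_t$, $y_t$ and $v_t$, but not the future of the reference. One would like a single feedback law which keeps $x_t$ close to $y_t$ and drives the error to zero, whatever the reference does. Such a law is called a \emph{universal stabilizer}.

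For controllable linear systems, linear feedback has this property. Nonholonomic systems behave differently. Consider a unicycle with position $p\in\mathbb C$ and heading $\varphi$,
\begin{equation}\label{eq unicycle}
\dot p = u_1\,e^{i\varphi},\qquad \dot\varphi = u_2.
\end{equation}
References which keep moving can be tracked by linearization \cite{walsh}. References at rest cannot be stabilized by continuous time-independent feedback \cite{brockett}, but they can by time-periodic feedback \cite{coron}. Liz\'arraga \cite{lizarraga} proved that no continuous time-varying feedback, subject to mild regularity conditions, handles all references at once.

In this article, we ask whether a universal stabilizer exists when the controller may add noise to its inputs. To our knowledge this has been open even for the unicycle. We answer the question for invariant systems on Lie groups. This class contains the unicycle, the Brockett integrator, chained forms of any length, the rolling ball, underactuated attitude kinematics and closed finite-dimensional quantum systems.

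The idea comes from Wojtowytsch's study \cite{woj} of stochastic gradient descent (SGD) with noise of machine learning (ML) type. If $f\ge0$ is an objective function on $\R^m$, the diffusion
\begin{equation}\label{eq sgd}
\d\theta_t = -\beta\,\nabla f(\theta_t)\,\d t+\sqrt{2f(\theta_t)}\,\d B_t
\end{equation}
has the invariant density $f^{-\beta-1}$, which has infinite mass near $\{f=0\}$ once $\beta$ is large. In the opposite regime of finite mass, \cite{woj} obtains convergence from Hardy inequalities for the energy $\int|\nabla w|^2f^{-\beta}$.

We observe that the invariant density does not change when the coordinate directions in \eqref{eq sgd} are replaced by other vector fields. On a Lie group, the tracking error obeys a driftless equation in which the reference only changes the directions that are available to the controller. If we run SGD with ML noise on the error, then \emph{all references share one invariant measure}, and this measure has infinite mass at zero error. Its $L^2$-norm serves as a common Lyapunov functional. This leads to the following results.
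\begin{enumerate}
\item If the system is strongly accessible, one bounded and smooth feedback correction stabilizes all references which are bounded and have bounded inputs. Convergence is global and almost sure, with an algebraic rate (Theorem \ref{theorem main}). Strong accessibility is necessary (Lemma \ref{lemma necessity}).
\item If the system is controllable and has no drift, the same feedback with a variable gain stabilizes every reference (Theorem \ref{theorem driftless}). With drift, a restriction on the reference is unavoidable (Example \ref{example unicycle}).
\end{enumerate}

We review earlier work next. Section \ref{section main} contains the feedback law, the theorems and examples, and Section \ref{section conclusion} lists remaining questions. The longer proofs are given in two appendices.

\subsection{Context}

Deterministic tracking results typically restrict the reference or give up exact convergence. Results of the first kind assume that the linearization along the reference is uniformly controllable \cite{walsh}, that the reference either keeps moving or comes to rest \cite{djp}, or that it is a suitable periodic trajectory on a compact group \cite{araujo}. Lyapunov control of quantum systems likewise relies on non-degeneracy conditions beyond controllability \cite{mrt}. Results of the second kind, notably the transverse function method of Morin and Samson \cite{ms}, treat arbitrary references and reach a prescribed neighbourhood of them; see also \cite{gz}. A design for arbitrary reference inputs, specific to a second order model of a planar robot, is proposed in \cite{planar}.

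Noise has been used before to stabilize an equilibrium. Nishimura, Tanaka, Wakasa and Yamashita \cite{ntwy} did so for the Brockett integrator. More general designs \cite{hnyt,nishimura} require a suitable Lyapunov function to be known. Tracking by noise is achieved in \cite{parking} for the Brockett integrator and references which converge to a point. Elamvazhuthi \cite{ela} combines gradient drift with noise that vanishes at the target for fully actuated systems, and leaves nonholonomic systems for future work because local stability is harder to obtain there. Stabilization of nonholonomic systems to a prescribed probability density is treated in \cite{eb}. We know of no earlier stochastic feedback which handles all references of a nonholonomic system.

For \eqref{eq sgd} on a compact manifold with non-degenerate minima, Bena\"im and Miclo \cite{bm} proved almost sure convergence above the integrability threshold. They use ellipticity and a negative Lyapunov exponent at the minimum. We have neither, since the linearization of a nonholonomic system at rest is not controllable. Non-integrable densities were used as certificates of convergence by Rantzer \cite{rantzer} and, for diffusions, by van Handel \cite{vh}.

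Our analytic tools are classical. We use H\"ormander's subelliptic estimate \cite{hormander} and Nash's decay argument \cite{nash}. The form of Moser iteration follows its kinetic versions \cite{pp,gimv}; see \cite{dh} for general rough hypoelliptic equations. Space-time Poincar\'e inequalities were used to prove decay for kinetic equations in \cite{aamn}. What we need from these tools is that all constants degenerate only polynomially at the target, with exponents that do not depend on $\beta$.

\subsection{Notation and conventions}

$G$ is a connected Lie group of dimension $m$ with identity $\id$. Its Lie algebra $\g$ is the space of left-invariant vector fields. We fix a left-invariant Riemannian metric with distance $d$. Integrals and divergences refer to its volume, so $\div X$ is a constant for $X\in\g$. This constant is unchanged when $X$ is replaced by $\Ad_yX$, and it vanishes if $G$ is unimodular. Using Hilbert--Schmidt norms, we set
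\[
\kappa(y) = \big(|\Ad_y|^2+|\Ad_{y^{-1}}|^2\big)^{1/2}\ge1 .
\]
Right multiplication by $y$ or $y^{-1}$ is $\kappa(y)$-Lipschitz. For a compact set $N\subset G$, we write $d_N=d(\cdot,N)$ and $\hat d_N=\min\{1,d_N\}$. We abbreviate $Xw=(X_1w,\dots,X_kw)$, which does not include $X_0$. The symbol $\asymp$ denotes comparability up to positive constants.

\section{Tracking with ML noise in continuous time}\label{section main}

From now on $X_0,\dots,X_k\in\g$. A reference is a deterministic solution of
\[
\dot y=X_0(y)+\sum_{i=1}^k v_i\,X_i(y)
\]
with a measurable, locally bounded input $v$. A noisy control is a continuous semimartingale $U$, which plays the role of $\int u\,\d t$. It acts through the Stratonovich equation
\begin{equation}\label{eq plant}
\d x_t = X_0(x_t)\,\d t+\sum_{i=1}^kX_i(x_t)\circ\d U^i_t .
\end{equation}
We say that a feedback \emph{stabilizes} a family of references if
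\begin{enumerate}
\item $d(x_t,y_t)\to0$ almost surely, for every reference in the family and every $x_0\in G$, and
\item for all $y_0\in G$ and $\eps>0$, we have $\P(\sup_t d(x_t,y_t)>\eps)\to0$ as $x_0\to y_0$, uniformly over the references in the family which start at $y_0$.
\end{enumerate}

\subsection{Two obstructions}

Define the error $\theta_t=x_ty_t^{-1}$ and the fields $X_i^t=\Ad_{y_t}X_i\in\g$. The drift cancels in the product rule, which gives
\begin{equation}\label{eq error}
\d\theta_t=\sum_{i=1}^kX_i^t(\theta_t)\circ\big(\d U_t^i-v_i\,\d t\big).
\end{equation}
Let $\mathfrak l$ be the Lie algebra generated by the fields $\ad_{X_0}^jX_i$ with $j\ge0$ and $1\le i\le k$. The system is \emph{strongly accessible} if
\begin{equation}\label{eq A}
\mathfrak l=\g.\tag{A}
\end{equation}
If $X_0=0$, this is equivalent to controllability.

\begin{lemma}\label{lemma necessity}
If \eqref{eq A} fails, no feedback stabilizes even a single bounded reference.
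\end{lemma}

\begin{proof}
Since $\mathfrak l$ is invariant under $\ad_{X_0},\dots,\ad_{X_k}$, the proper subalgebra $\Ad_{y_t}\mathfrak l$ does not depend on $t$. It contains all $X_i^t$. By the Frobenius theorem, it annihilates a function $h$ on a neighbourhood $O$ of $\id$ with $h(\id)=0$ and $\nabla h(\id)\ne0$. By \eqref{eq error}, $h(\theta_t)$ is constant while $\theta_t\in O$. If $h(\theta_0)\neq0$, the error therefore cannot both stay in $O$ and converge to $\id$. Finally, $d(\theta_t,\id)\asymp d(x_t,y_t)$ along a bounded reference.
\end{proof}

The second obstruction concerns deterministic feedback only. We recall the mechanism behind \cite{lizarraga} in its simplest form.

\begin{example}\label{example lizarraga}
Let $X_0=0$, $k=2$ and $m\ge3$, with $X_1,X_2$ linearly independent. Consider a feedback $u=v+b(t,x,y)$ with $b$ bounded and smooth. Put
\[
x_t=x_0\exp(s_1X_1),\quad y_t=\exp(s_2X_2),\qquad \dot s_1=b_1(t,x_t,y_t),\quad\dot s_2=-b_2(t,x_t,y_t),\quad s(0)=0.
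\]
Then $y$ is a reference with input $(0,-b_2)$, and $x$ is the closed loop solution. Fix $r>0$ such that $\exp(s_1X_1)\ne\exp(s_2X_2)$ whenever $|s|=r$. Choose $x_0$ near $\id$ and outside the compact null set $\{\exp(s_2X_2)\exp(-s_1X_1):|s|\le r\}$.

If $|s(t)|<r$ for all $t$, the error stays bounded away from zero. Otherwise, we stop the reference when $|s|=r$. At that time the error exceeds a positive constant independent of $x_0$. Hence the feedback fails on a uniformly bounded family of references with uniformly bounded inputs.
\end{example}

This reference is built by predicting the controller. A reference which is fixed in advance cannot predict noise.

\subsection{The feedback law and its invariant measure}

It costs nothing to allow a non-empty compact submanifold $N\subsetneq G$ of acceptable errors. The main case is $N=\{\id\}$. We take a least squares objective $f=|F|^2$, where $F:G\to\R^l$ is smooth and
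\begin{equation}\label{eq F}
f\asymp\sinh^2(d_N),\qquad|\nabla f|+|\nabla^2f|\le C\,(1+f).\tag{F}
\end{equation}
On a compact group, this just says that $f\asymp d_N^2$.

\begin{remark}
For $N=\{\id\}$, such an $F$ exists on every $G$. Let $h(\theta)=\int d(z,\id)\,\phi(\theta^{-1}z)\,\d z$ for a probability density $\phi\in C_c^\infty(G)$. Then $h-d(\cdot,\id)$, $\nabla h$ and $\nabla^2h$ are bounded. Take $F=(\zeta\log,(1-\zeta)e^h)$, where $\zeta$ is a cut-off function which equals $1$ near $\id$ and is supported in the domain of the logarithm.
\end{remark}

Set
\[
a=\frac f{1+f},\qquad b_i=-\beta\,\frac{X_i^tf}{1+f}+a\,\div X_i .
\]
Let $B^1,\dots,B^k$ be independent Brownian motions in $\R^l$, and let $\eta>0$ be a gain, or `learning rate'. Our feedback is given by the It\^o differential
\begin{equation}\label{eq feedback}
\d U_t^i=v_i\,\d t+\eta\,b_i\,\d t+\sqrt{\frac{2\eta}{1+f}}\;F\cdot\d B_t^i ,
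\end{equation}
with all functions evaluated at $\theta_t=x_ty_t^{-1}$. Here $X_i^tf(\theta_t)$ is simply the derivative of $x\mapsto f(xy_t^{-1})$ along $X_i$. For constant $\eta$, the coefficients of the correction are smooth functions of $(x_t,y_t)$ alone, and they vanish when $\theta_t\in N$. The noise in each input has variance $2\eta a$, which near $N$ is the scaling of \eqref{eq sgd}. No Lie brackets need to be computed.

\begin{lemma}\label{lemma invariant}
Let $\eta$ be constant. For every reference, the error $\theta_t$ is a non-explosive diffusion with generator
\begin{equation}\label{eq generator}
L_tw=\eta\sum_i\big(a\,(X_i^t)^2w+b_i\,X_i^tw\big)=\frac\eta\rho\sum_i\div\big(f^{-\beta}\,(X_i^tw)\,X_i^t\big),\qquad\rho:=\frac{f^{-\beta}}a .
\end{equation}
The second expression holds on $G\setminus N$.
\end{lemma}

\begin{proof}
The first expression follows from \eqref{eq error} and $\d\langle U^i,U^j\rangle=2\eta a\,\delta_{ij}\,\d t$. The second follows from the product rule, since $\rho^{-1}X_i^t(f^{-\beta})=-\beta X_i^tf/(1+f)$. By \eqref{eq F}, the function $\log(1+f)$ is proper and $L_t\log(1+f)\le C\kappa(y_t)^2$. This excludes explosion.
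\end{proof}

Thus every $L_t$ is symmetric with respect to the measure $\mu=\rho\,\d\theta$ on $G\setminus N$. This measure does not depend on the reference, and $\rho\asymp f^{-\beta-1}$ near $N$.

\subsection{Universal stabilization}

Given $\beta$, we set
\[
K=\lceil\beta\rceil+2,\qquad\delta=\frac1{4K}.
\]
Let $\mathcal R_A$ be the family of references with
\[
|v_t|+\kappa(y_t)\le A\,(1+t)^\delta\qquad\text{for all }t\ge0 .
\]
Every bounded reference with bounded input belongs to some $\mathcal R_A$. No excitation, periodicity or continuity of $v$ is assumed.

\begin{theorem}\label{theorem main}
Assume \eqref{eq A} and \eqref{eq F}. There exists $\beta_0$, depending only on $G$, the metric and $X_0,\dots,X_k$, with the following property. Let $\beta\ge\beta_0$ and $\eta\in(0,1]$. For every $A$ there is a constant $C$ such that the solution of \eqref{eq plant}, \eqref{eq feedback} satisfies
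\begin{equation}\label{eq main}
\P\Big(\sup_{t\ge0}\,(1+t)^\delta\min\{1,d(x_t,Ny_t)\}>\lambda\Big)\le C\,\frac{f(\theta_0)+f(\theta_0)^\beta}{\lambda^{2K}}
\end{equation}
for all $y\in\mathcal R_A$, $x_0\in G$ and $\lambda>0$.

In particular, $d(x_t,Ny_t)=O(t^{-\delta})$ almost surely. If $N=\{\id\}$, the feedback \eqref{eq feedback} stabilizes $\mathcal R_A$ for every $A$.
\end{theorem}

The last two statements follow by letting $\lambda\to\infty$ and $x_0\to y_0$ in \eqref{eq main}, respectively. The feedback does not depend on $A$. On a compact group $\kappa$ is bounded, so together with Lemma \ref{lemma necessity} we get a characterization: \emph{one smooth noisy feedback stabilizes all references with bounded input if and only if the system is strongly accessible.}

Without drift, a variable learning rate removes all restrictions on the reference.

\begin{theorem}\label{theorem driftless}
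Let $X_0=0$, and assume that $X_1,\dots,X_k$ generate $\g$. Assume \eqref{eq F} with $N=\{\id\}$, let $\beta\ge\beta_0$, and use \eqref{eq feedback} with
\[
\eta=(1+|v_t|^2)\,\kappa(y_t)^{1/\delta}.
\]
Then \eqref{eq main} holds for every reference, with a constant which depends on the reference only through $\kappa(y_0)$. Hence this smooth, time-independent feedback stabilizes the family of all references.
\end{theorem}

Both theorems are proved in Appendix \ref{appendix main}. The proof rests on a pointwise inequality of Hardy type (Lemma \ref{lemma hardy}). It bounds a solution of the backward Kolmogorov equation by the amount of $L^2(\mu)$-energy that it dissipates in a time window of fixed length. The missing directions and the vanishing noise cost a fixed power of $d_N$. For large $\beta$, the weight $f^{-\beta}$ more than makes up for this loss.

\subsection{Examples}

\begin{example}\label{example unicycle}
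The unicycle \eqref{eq unicycle} is left-invariant on $SE(2)$, and so is the flat metric in $(p,\varphi)$. For a reference $(\bar p,\bar\varphi)$, the error is $\theta=(z,\omega)$ with $\omega=\varphi-\bar\varphi$ and $z=p-e^{i\omega}\bar p$. We may take
\[
F=\Big(\frac{\sinh|z|}{|z|}\,z,\ e^{i\omega}-1\Big).
\]
By Theorem \ref{theorem driftless}, position and heading converge almost surely to those of any reference.

Now fix the speed $u_1=1$ and keep only the steering input. Condition \eqref{eq A} still holds, so Theorem \ref{theorem main} covers all bounded references of bounded curvature. However, a vehicle which starts behind a reference on a straight line can never catch up. Along this reference $\kappa(y_t)\asymp1+t$. Some growth condition is therefore necessary in Theorem \ref{theorem main}.
\end{example}

\begin{example}
Consider the Schr\"odinger equation $i\dot\psi=(H_0+\sum_ju_jH_j)\psi$ on the unit sphere of $\mathbb C^n$, $n\ge2$, where $iH_0,\dots,iH_k$ generate $\mathfrak{su}(n)$. Fix a unit vector $\psi_*$ and write $\psi=x^{-1}\psi_*$. This gives \eqref{eq system} on $SU(n)$ with $X_j=iH_j$. Condition \eqref{eq A} holds because $\mathfrak l$ is a non-zero ideal in a simple Lie algebra.

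Let $F(\theta)$ be the component of $\theta\psi_*$ orthogonal to $\psi_*$, and let $N$ be the stabilizer of the line $\mathbb C\psi_*$. For a reference state $\phi=y^{-1}\psi_*$, the objective is the infidelity
\[
f(xy^{-1})=1-|\langle\psi,\phi\rangle|^2 .
\]
The drift and variance in \eqref{eq feedback} depend only on $\psi$, $\phi$ and $v$. By Theorem \ref{theorem main}, the infidelity tends to zero almost surely for every initial state and every reference with bounded input. No condition on the spectrum of $H_0$ is needed. As is usual in Lyapunov control \cite{mrt}, the feedback would be run in simulation to produce an open loop control.
\end{example}

\section{Conclusion}\label{section conclusion}

For invariant systems on Lie groups, we have shown the following.
\begin{enumerate}
\item Noise removes the obstruction to universal stabilizers. Without drift, controllability is all that is needed.
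\item With drift, strong accessibility is the exact condition for stabilizing the bounded references with bounded inputs.
\item The stabilizer is SGD with ML noise on the tracking error. It works for all references because they share its invariant measure.
\end{enumerate}

Several questions remain. The group structure is used to decouple the target from the reference, and we have no result for general bracket generating vector fields. Our values of $\beta_0$ and $\delta$ are not sharp, and the rate we prove is slow. In Theorem \ref{theorem driftless}, the gain is unbounded along some references, and we do not show that the control correction tends to zero along them. Finally, the reference must not react to the noise of the controller, and we do not know whether white noise can be replaced by bounded random inputs.

\begin{thebibliography}{99}

\bibitem{aamn} D.~Albritton, S.~Armstrong, J.-C.~Mourrat and M.~Novack, Variational methods for the kinetic Fokker--Planck equation, \emph{Anal. PDE} 17 (2024).

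\bibitem{araujo} G.~Ara\'ujo, Periodic trajectory tracking for control-affine driftless systems on compact Lie groups, arXiv:1902.03058.

\bibitem{bm} M.~Bena\"im and L.~Miclo, The asymptotic behavior of fraudulent algorithms, arXiv:2401.12605.

\bibitem{brockett} R.~W.~Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.

\bibitem{coron} J.-M.~Coron, Global asymptotic stabilization for controllable systems without drift, \emph{Math. Control Signals Systems} 5 (1992), 295--312.

\bibitem{dh} H.~Dietert and J.~Hirsch, Regularity for rough hypoelliptic equations, preprint, 2022.

\bibitem{djp} K.~D.~Do, Z.-P.~Jiang and J.~Pan, Simultaneous tracking and stabilization of mobile robots: an adaptive approach, \emph{IEEE Trans. Automat. Control} 49 (2004).

\bibitem{ela} K.~Elamvazhuthi, Noise-induced navigation in non-convex domains and compact manifolds, arXiv:2610.10949.

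\bibitem{eb} K.~Elamvazhuthi and S.~Berman, Density stabilization strategies for nonholonomic agents on compact manifolds, arXiv:2308.15755.

\bibitem{gg} M.~Giaquinta and E.~Giusti, On the regularity of the minima of variational integrals, \emph{Acta Math.} 148 (1982), 31--46.

\bibitem{gimv} F.~Golse, C.~Imbert, C.~Mouhot and A.~Vasseur, Harnack inequality for kinetic Fokker--Planck equations with rough coefficients and application to the Landau equation, \emph{Ann. Sc. Norm. Super. Pisa} 19 (2019), 253--295.

\bibitem{gz} V.~Grushkovskaya and A.~Zuyev, Stabilization of non-admissible curves for a class of nonholonomic systems, arXiv:1904.07052.

\bibitem{hormander} L.~H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.

\bibitem{hnyt} K.~Hoshino, Y.~Nishimura, Y.~Yamashita and D.~Tsubakino, Global asymptotic stabilization of nonlinear deterministic systems using Wiener processes, \emph{IEEE Trans. Automat. Control} 61 (2016).

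\bibitem{kunita} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{lizarraga} D.~A.~Liz\'arraga, Obstructions to the existence of universal stabilizers for smooth control systems, \emph{Math. Control Signals Systems} 16 (2004), 255--277.

\bibitem{mrt} M.~Mirrahimi, P.~Rouchon and G.~Turinici, Lyapunov control of bilinear Schr\"odinger equations, \emph{Automatica} 41 (2005), 1987--1994.

\bibitem{ms} P.~Morin and C.~Samson, Practical stabilization of driftless systems on Lie groups: the transverse function approach, \emph{IEEE Trans. Automat. Control} 48 (2003), 1496--1508.

\bibitem{nash} J.~Nash, Continuity of solutions of parabolic and elliptic equations, \emph{Amer. J. Math.} 80 (1958), 931--954.

\bibitem{nishimura} Y.~Nishimura, Stabilization by artificial Wiener processes, \emph{IEEE Trans. Automat. Control} 61 (2016), 3574--3579.

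\bibitem{ntwy} Y.~Nishimura, K.~Tanaka, Y.~Wakasa and Y.~Yamashita, Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions, \emph{IEICE Trans. Fundamentals} E96-A (2013), 1695--1702.

\bibitem{pp} A.~Pascucci and S.~Polidoro, The Moser's iterative method for a class of ultraparabolic equations, \emph{Commun. Contemp. Math.} 6 (2004), 395--417.

\bibitem{rantzer} A.~Rantzer, A dual to Lyapunov's stability theorem, \emph{Systems Control Lett.} 42 (2001), 161--168.

\bibitem{vh} R.~van Handel, Almost global stochastic stability, \emph{SIAM J. Control Optim.} 45 (2006), 1297--1313.

\bibitem{walsh} G.~Walsh, D.~Tilbury, S.~Sastry, R.~Murray and J.-P.~Laumond, Stabilization of trajectories for systems with nonholonomic constraints, \emph{IEEE Trans. Automat. Control} 39 (1994), 216--222.

\bibitem{woj} S.~Wojtowytsch, Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis, arXiv:2106.02588.

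\bibitem{parking} Stochastic simultaneous stabilization and parking [of the Brockett integrator], \emph{J. Dyn. Syst. Meas. Control}, doi:10.1115/1.4053640.

\bibitem{planar} Trajectory tracking control for nonholonomic mobile robots under arbitrary reference input, arXiv:1912.11788.

\end{thebibliography}

\appendix

\section{An oscillation estimate with polynomial constants}\label{appendix local}

We work on the Lie group $\R\times G$ with the product metric. By \eqref{eq A}, the left-invariant fields
\[
Y=\partial_t+X_0,\quad X_1,\ \dots,\ X_k
\]
generate its Lie algebra. Let $Q_r$ be the ball of radius $r$ around the identity. Fix $r_0\le1/4$ such that $\overline{Q_{3r_0}}$ lies in a normal coordinate chart. Constants in this appendix depend only on $G$, the metric and $X_0,\dots,X_k$. Norms without subscript are $L^2$-norms.

We use three known results.

\begin{enumerate}
\item \emph{H\"ormander's estimate} \cite[Section 3]{hormander}. There exist $s\in(0,1)$ and $C$ such that
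\[
\|w\|_{H^s}\le C\big(\|w\|+\|Xw\|+\|Yw\|_*\big)\qquad\forall\ w\in C_c^\infty(Q_{2r_0}),
\]
where $\|\cdot\|_*$ is dual to the norm $\|\phi\|+\|X\phi\|$ on $C_c^\infty(Q_{3r_0})$. By density and the product rule, this has the following consequence. If $\zeta\in C_c^\infty(Q_{2r_0})$, and if $w$ is Lipschitz with $Yw=h_0+\sum_{i\ge1}X_ih_i$ near $\spt\zeta$, then
\begin{equation}\label{eq hormander}
\|\zeta w\|_{H^s}\le C\,\|\zeta\|_{C^1}\Big(\|w\|+\|Xw\|+\sum_{i\ge0}\|h_i\|\Big).
\end{equation}
The norms on the right are taken over $\spt\zeta$.

\item \emph{The backward equation} \cite[Chapter 4]{kunita}. Consider an SDE whose coefficient fields are supported in a fixed compact set and have jointly continuous spatial derivatives of all orders. Let $L_t$ be its generator, and let $\psi$ be smooth. Then $w(t,\theta)=\E[\psi(\theta_T)\,|\,\theta_t=\theta]$ and all its spatial derivatives are $C^1$, and $\partial_tw+L_tw=0$. On $G$, this follows from the Euclidean case by embedding.

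\item \emph{An iteration lemma} \cite[Lemma 1.1]{gg}. Let $\Phi\ge0$ be bounded on $[r/2,r]$. If $\Phi(\varrho)\le\frac12\Phi(\varrho')+M(\varrho'-\varrho)^{-p}$ for all $\varrho<\varrho'$ in this interval, then $\Phi(r/2)\le C_pMr^{-p}$.
\end{enumerate}

We mollify by left translations,
\[
h_\eps(z)=\int\phi_\eps(z')\,h(z'^{-1}z)\,\d z' .
\]
Here $\phi_\eps\in C_c^\infty(Q_\eps)$ is a probability density whose derivatives of order $j$ are $O(\eps^{-m-1-j})$. This operation preserves positivity and commutes with $Y$ and the $X_i$. For $z\in Q_{2r_0}$, the value $h_\eps(z)$ only involves $h$ within distance $C\eps$ of $z$.

\begin{lemma}\label{lemma subsolution}
There exists $q>2$ such that the following holds. Let $W\ge0$ be Lipschitz and $h_0,\dots,h_k\in L^2$, all with compact support in $Q_{r_0}$. If $YW\ge h_0+\sum_{i\ge1}X_ih_i$ as distributions, then
\[
\|W\|_{L^q}\le CM,\qquad M:=\|XW\|+\sum_{i\ge0}\|h_i\| .
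\]
\end{lemma}

\begin{proof}
After mollification, we may assume that all functions are smooth. Let $\chi\in C_c^\infty(G)$ equal $1$ on the ball of radius $3r_0$ around $\id$. Let $(T_t)$ be the Markov semigroup generated by $\mathcal A=\chi X_0+\sum_{i\ge1}(\chi X_i)^2$. Then
\[
(\partial_t+\mathcal A)W\ge h:=h_0+\sum_{i\ge1}X_i(h_i+X_iW).
\]
The function $Z(t)=-\int_t^1T_{t'-t}\,h(t')\,\d t'$ is smooth and compactly supported in space. It solves $(\partial_t+\mathcal A)Z=h$ with $Z(1)=0$. Since $W(1)=0$, Duhamel's formula and the positivity of $T_t$ give $0\le W\le Z$.

We multiply the equation by $Z$ and integrate by parts over $G$. At each time, this gives
\[
\frac12\frac{\d}{\d t}\|Z\|^2\ge\frac12\|\chi XZ\|^2-C\|Z\|^2-C\Big(\|XW\|^2+\sum_{i\geq0}\|h_i\|^2\Big).
\]
By Gr\"onwall's inequality, $Z$ and $\chi XZ$ have norm at most $CM$ in $L^2([-1,1]\times G)$. On $Q_{3r_0}$ we have $YZ=h-\sum_iX_i(X_iZ)$. Hence \eqref{eq hormander} gives $\|\zeta Z\|_{H^s}\le CM$ for a fixed cut-off $\zeta$ which equals $1$ on $Q_{r_0}$. The Sobolev embedding concludes the proof.
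\end{proof}

\begin{lemma}\label{lemma oscillation}
There exist $p,C>0$ such that the following holds for all $r\le r_0$. Let $w$, $Xw$ and $\alpha$ be Lipschitz on $Q_r$, and let $c:Q_r\to\R^k$ be measurable. Assume that, almost everywhere,
\[
Yw+\sum_{i=1}^kX_i(\alpha X_iw)+c\cdot Xw=0,\qquad r\le\alpha\le1,\qquad|c|\le\frac1r .
\]
Then
\[
\operatorname*{osc}_{Q_{r/4}}w\le C\,r^{-p}\,\|Xw\|_{L^2(Q_r)} .
\]
By left invariance, the same holds for balls with any centre.
\end{lemma}

\begin{proof}
{\bf Step 1.} We prove a Poincar\'e inequality. Put
\[
E=\|Xw\|_{L^2(Q_r)},\qquad\Phi(\varrho)=\inf_{\lambda\in\R}\|w-\lambda\|_{L^2(Q_\varrho)} .
\]
The equation reads $Yw=h_0+\sum X_ih_i$ with $\|h_i\|_{L^2(Q_r)}\le E/r$ for $0\le i\le k$.

Let $r/2\le\varrho<\varrho+2\sigma\le r$, and let $\lambda$ be optimal for $\Phi(\varrho+2\sigma)$. Take $\zeta\in C_c^\infty(Q_{\varrho+2\sigma})$ with $\zeta=1$ on $Q_{\varrho+\sigma}$ and $\|\zeta\|_{C^1}\le C/\sigma$. For $h$ supported in $Q_{r_0}$, interpolation between $L^2$ and $H^1$ gives $\|h-h_\eps\|\le C\eps^s\|h\|_{H^s}$. Apply this and \eqref{eq hormander} to $\zeta(w-\lambda)$. If $\eps/\sigma$ is small enough, we obtain
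\begin{equation}\label{eq mollify}
\|w-w_\eps\|_{L^2(Q_\varrho)}\le C\eps^s\sigma^{-2}\big(\Phi(\varrho+2\sigma)+E\big).
\end{equation}

On $Q_\varrho$ we also have
\[
X_iw_\eps=(X_iw)_\eps,\qquad Yw_\eps=(h_0)_\eps+\sum_{i\ge1}X_i(h_i)_\eps .
\]
Differentiating the mollifier, we see that the $j$-th derivatives of $h_\eps$ on $Q_\varrho$ are bounded by $C\eps^{-m-1-j}\|h\|_{L^2(Q_r)}$. There is a fixed $j_0$ such that every left-invariant field is a linear combination of products of between one and $j_0$ of the fields $Y,X_1,\dots,X_k$. We use the displayed identities for the factor which acts first. This yields
\[
|\nabla w_\eps|\le C\eps^{-m-1-j_0}\,E/r\qquad\text{on }Q_\varrho ,
\]
which bounds the oscillation of $w_\eps$ on $Q_\varrho$.

Now choose $\eps$ to be a small multiple of $\sigma^{2/s}$. Together with \eqref{eq mollify}, we get
\[
\Phi(\varrho)\le\tfrac12\,\Phi(\varrho+2\sigma)+C\sigma^{-p_1}E
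\]
for a fixed $p_1$. The iteration lemma gives $\Phi(r/2)\le Cr^{-p_1}E$.

{\bf Step 2.} We prove local boundedness. For $\gamma\ge1$ and $\eps>0$, the function $z=(w^2+\eps)^{\gamma/2}$ is a smooth convex function of $w$. Hence
\[
Yz+\sum_iX_i(\alpha X_iz)+c\cdot Xz\ge0 .
\]
Let $\zeta\in C_c^\infty(Q_r)$ satisfy $0\le\zeta\le1$ and $|\nabla\zeta|\le C/\sigma$, where $\sigma\le r$. Norms of $z$ are taken over $\spt\zeta$. Multiplying by $\zeta^2z$ and integrating by parts, we find
\[
r\,\|\zeta Xz\|^2\le\frac C\sigma\,\|z\|^2+\frac C\sigma\,\|z\|\,\|\zeta Xz\|,\qquad\text{so}\qquad\|\zeta Xz\|\le C\sigma^{-2}\|z\| .
\]
Moreover,
\[
Y(\zeta^2z)\ge2\zeta z\,Y\zeta+2\alpha\zeta\,X\zeta\cdot Xz-\zeta^2c\cdot Xz-\sum_iX_i(\alpha\zeta^2X_iz).
\]
Lemma \ref{lemma subsolution} therefore gives $\|\zeta^2z\|_{L^q}\le C\sigma^{-3}\|z\|$, with $C$ independent of $\gamma$ and $\eps$.

Let $\eps\to0$. We iterate with $\gamma_j=(q/2)^j$ for $j\ge0$, starting from the radius $r/2$ and shrinking it by $\sigma_j=2^{-j-3}r$ in the $j$-th step. This gives
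\[
\sup_{Q_{r/4}}|w|\le\prod_{j\ge0}\big(C\sigma_j^{-3}\big)^{1/\gamma_j}\,\|w\|_{L^2(Q_{r/2})}\le C\,r^{-3q/(q-2)}\,\|w\|_{L^2(Q_{r/2})} .
\]
The same estimate applies to $w-\lambda$ for every constant $\lambda$. Combining it with Step 1 proves the lemma.
\end{proof}

\section{Proofs of Theorems \ref{theorem main} and \ref{theorem driftless}: Universal stabilization}\label{appendix main}

Let $p$ be the exponent of Lemma \ref{lemma oscillation}. The volume of balls in $G$ grows at most exponentially. By \eqref{eq F}, we thus have $\int(1+f)^{-P_0}<\infty$ for some $P_0$ depending only on the metric. We set
\[
P=2p+m+3,\qquad\beta_0=\max\{10P+4,\ 6P_0\},
\]
and fix $\beta\ge\beta_0$ and $\eta\in(0,1]$. Constants may now also depend on $F$, $\beta$ and $\eta$.

From \eqref{eq F} and $f=|F|^2$, we obtain
\[
a\asymp\hat d_N^{\,2},\qquad|\nabla a|\le C\sqrt a,\qquad|\nabla^2a|\le C,\qquad|b_i|\le C\kappa(y_t)\sqrt a .
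\]
Consequently,
\begin{equation}\label{eq La}
L_t(a^K)\le C\,\kappa(y_t)^2\,a^K .
\end{equation}

Fix a reference and a time $T\ge3$. Extend the reference to $[-1,0]$ with input zero, and let $\Lambda\ge1$ be a bound for $|v_t|+\kappa(y_t)$ on $[-1,T]$. Our aim is to estimate $\E\,a(\theta_T)^K$ with constants that do not depend on $T$, $\Lambda$ or the reference.

To avoid questions of regularity at infinity, we localize. For $n\ge2$, let $\chi\in C_c^\infty(G,[0,1])$ equal $1$ on $\{d_N\le n\}$, and define
\[
L_t^\chi w=\frac\eta\rho\sum_i\div\big(\chi^2f^{-\beta}\,(X_i^tw)\,X_i^t\big).
\]
This is the generator of an SDE with smooth, compactly supported coefficients. Its noise fields are $\chi\sqrt{2\eta/(1+f)}\,F_jX_i^t$. Its solution $\theta^\chi$ agrees with $\theta$ until it leaves $\{d_N<n\}$. Let
\[
w(t,\theta)=\E\big[a(\theta_T^\chi)^K\,\big|\,\theta_t^\chi=\theta\big],\qquad-1\le t\le T .
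\]
Then $0\le w\le1$, the function $w$ is smooth in space, and $\partial_tw+L_t^\chi w=0$.

\begin{lemma}\label{lemma energy}
The function $w$ vanishes on $N$, and $\int w(t)\,\d\mu\le\int(1+f)^{-\beta}\,\d\theta<\infty$. Furthermore, $H(t)=\int w(t)^2\,\d\mu$ satisfies
\[
H'(t)=2\eta\int\chi^2\,|X^tw|^2\,f^{-\beta}\,\d\theta .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq La} also holds for $L_t^\chi$, with a constant depending on $\chi$. By It\^o's formula and Gr\"onwall's inequality, $w\le C'a^K$, where $C'$ may depend on $T$, $\Lambda$ and $\chi$. Hence all spatial derivatives of $w$ of order less than $2K$ vanish on $N$. By Taylor's theorem, $\nabla^jw=O(d_N^{2K-j})$ for $j\le2$.

Since $K\ge\beta+2$, the fields $\chi^2f^{-\beta}(X_i^tw)X_i^t$ extend by zero across $N$ to compactly supported $C^1$ fields. We may therefore integrate by parts without boundary terms. This gives the formula for $H'$ and shows that $\int w(t)\,\d\mu$ is constant in time. At $t=T$, we have $w\rho=a^{K-1}f^{-\beta}\le(1+f)^{-\beta}$.
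\end{proof}

In particular, $H$ is non-decreasing and bounded by a constant. For $0\le t\le T-1$, define
\[
D(t)=H(t+1)-H(t-1).
\]
The constants below do not depend on $n$.

\begin{lemma}[Pointwise Hardy inequality]\label{lemma hardy}
If $0\le t\le T-1$ and $0<d_N(\theta)\le n-1$, then
\[
w(t,\theta)\le C\,\Lambda^P\,a(\theta)^{-P}\,f(\theta)^{\beta/2}\,D(t)^{1/2}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} We return to the state variable, in which the vector fields do not depend on time. Let $\tilde w(t,x)=w(t,xy_t^{-1})$. Then $X_i\tilde w=(X_i^tw)(t,xy_t^{-1})$, and
\[
\partial_t\tilde w=(\partial_tw)(t,xy_t^{-1})-X_0\tilde w-v\cdot X\tilde w
\]
for almost every $t$. Where $d_N(xy_t^{-1})<n$, the backward equation becomes
\[
Y\tilde w+\sum_iX_i(\alpha X_i\tilde w)+c\cdot X\tilde w=0,\qquad\alpha=\eta a,\quad c_i=v_i+\eta b_i-\eta X_i^ta ,
\]
with coefficients evaluated at $xy_t^{-1}$. Thus $|c|\le C\Lambda$. The functions $\tilde w$, $X\tilde w$ and $\alpha$ are locally Lipschitz.

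{\bf Step 2.} Let $r=c_0\,\hat d_N(\theta)^2/\Lambda^2$ for a small constant $c_0$. Let $Q$ be the ball of radius $r$ around $(t,\theta y_t)$ in $\R\times G$. For $(t',x)\in Q$, we have
\[
d(xy_{t'}^{-1},\theta)\le\Lambda\,d(x,\theta y_{t'})\le\Lambda\big(d(x,\theta y_t)+d(y_t,y_{t'})\big)\le C\Lambda^2r\le\tfrac12\hat d_N(\theta).
\]
At the point $xy_{t'}^{-1}$, we therefore have $d_N<n$, $a\asymp a(\theta)$ and $f\asymp f(\theta)$. If $c_0$ is small enough, it follows that $r\le r_0$, and that $r\le\alpha\le1$ and $|c|\le1/r$ on $Q$.

Right multiplication by $y_{t'}$ changes volume by a factor of at most $\Lambda^m$. By Lemma \ref{lemma energy},
\[
\|X\tilde w\|_{L^2(Q)}^2\le C\Lambda^m\,f(\theta)^\beta\,D(t).
\]
Lemma \ref{lemma oscillation} now gives
\begin{equation}\label{eq one step}
|w(t,\theta')-w(t,\theta)|\le C\,r^{-p}\Lambda^{m/2}f(\theta)^{\beta/2}D(t)^{1/2}\qquad\text{if }d(\theta,\theta')<\frac r{4\Lambda}.
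\end{equation}

{\bf Step 3.} We follow a shortest geodesic from $\theta$ to $N$. Put
\[
d_0=d_N(\theta),\qquad\hat d_j=\min\{1,d_j\},\qquad d_{j+1}=d_j-\hat d_j/2 ,
\]
so that $d_j\to0$. The segment between the distances $d_j$ and $d_{j+1}$ from $N$ is covered by at most $C\Lambda^3/\hat d_j$ steps of the form \eqref{eq one step}. Along this segment, $w(t,\cdot)$ thus changes by at most
\[
C\,\Lambda^P\,D(t)^{1/2}\,S_j,\qquad S_j:=\Big(\frac{\sinh d_j}{\hat d_j}\Big)^{2p+1}(\sinh d_j)^{\beta-2p-1}.
\]
The first factor of $S_j$ is non-increasing in $j$. Moreover, $\sinh d_{j+1}\le e^{-1/2}\sinh d_j$ and $\beta\ge2p+2$. Hence
\[
\sum_jS_j\le CS_0\le C\,a(\theta)^{-P}f(\theta)^{\beta/2}.
\]
The claim follows because $w$ is continuous and vanishes on $N$.
\end{proof}

\begin{lemma}\label{lemma decay}
For every $\theta_0\in G$,
\[
\E\,a(\theta_T)^K\le C\,\Lambda^{6P}\,T^{-5/2}\,\big(f(\theta_0)+f(\theta_0)^\beta\big).
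\]
\end{lemma}

\begin{proof}
{\bf Step 1.} We derive an inequality of Nash type. Let $0\le t\le T-1$ and write $\tilde D=\Lambda^{2P}D(t)$. Near $N$, H\"older's inequality and Lemmas \ref{lemma energy} and \ref{lemma hardy} give
\begin{align*}
\int_{\{d_N\le1\}}w^2\,\d\mu&\le\Big(\int_{\{d_N\le1\}}w^{5/2}\,\d\mu\Big)^{2/3}\Big(\int w\,\d\mu\Big)^{1/3}\\
&\le C\tilde D^{5/6}\Big(\int_{\{0<d_N\le1\}}f^{\beta/4}\,a^{-5P/2-1}\,\d\theta\Big)^{2/3}.
\end{align*}
The last integrand is bounded since $\beta\ge10P+4$. Away from $N$, we use $w^2\le w^{5/3}$ and Lemma \ref{lemma hardy} to get
\[
\int_{\{1<d_N\le n-1\}}w^2\,\d\mu\le C\tilde D^{5/6}\int_{\{d_N>1\}}f^{-\beta/6}\,\d\theta .
\]
This integral is finite since $\beta\ge6P_0$. The rest of $G$ contributes at most $\eps_n:=\mu(\{d_N>n-1\})$, which tends to zero as $n\to\infty$. Altogether,
\begin{equation}\label{eq nash}
H(t)\le C\big(\Lambda^{2P}D(t)\big)^{5/6}+\eps_n .
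\end{equation}

{\bf Step 2.} Suppose that $H(1)>2\eps_n$. Since $H$ is non-decreasing, \eqref{eq nash} implies
\[
H(t+1)\ge H(t-1)+\nu\,H(t-1)^{6/5}\qquad\text{for }2\le t\le T-1,
\]
where $\nu=c_1\Lambda^{-2P}$. We choose $c_1>0$ so small that also $\nu H^{1/5}\le1$. As $(1+z)^{-1/5}\le1-z/10$ on $[0,1]$, we obtain
\[
H(t+1)^{-1/5}\le H(t-1)^{-1/5}-\nu/10 .
\]
There are at least $T/6$ even integers in $[2,T-1]$. Summing over them gives $H(1)^{-1/5}\ge\nu T/60$. So, whether or not $H(1)>2\eps_n$,
\[
D(0)\le H(1)\le C\Lambda^{10P}T^{-5}+2\eps_n .
\]

{\bf Step 3.} If $\theta_0\in N$, the error is constant and there is nothing to prove. Otherwise, we insert the last bound into Lemma \ref{lemma hardy} at $(0,\theta_0)$ and let $n\to\infty$. Since the error does not explode, $w(0,\theta_0)\to\E\,a(\theta_T)^K$. It remains to note that
\[
a^{-P}f^{\beta/2}=f^{\beta/2-P}(1+f)^P\le C(f+f^\beta).\qedhere
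\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
Let $y\in\mathcal R_A$ and $V=f(\theta_0)+f(\theta_0)^\beta$. Constants may now depend on $A$. We apply Lemma \ref{lemma decay} with $\Lambda=C(1+T)^\delta$. Since $K\ge10P$, we have $6P\delta\le1/4$. Therefore
\begin{equation}\label{eq moment}
\E\,a(\theta_t)^K\le CV\,(1+t)^{-9/4}
\end{equation}
for $t\ge3$. For $t\le3$, the same bound follows from \eqref{eq La}, Gr\"onwall's inequality and $a^K\le f$.

Consider $M_t=(1+t)\,a(\theta_t)^K$. By \eqref{eq La}, its drift is at most $C(1+t)^{1+2\delta}a(\theta_t)^K$. Its martingale part has bounded integrands on bounded time intervals. Stop $M$ when it first reaches a level $\ell>0$. Using \eqref{eq moment} and $2\delta<1/4$, we find
\[
\ell\;\P\Big(\sup_{t\ge0}M_t>\ell\Big)\le M_0+C\int_0^\infty(1+t)^{1+2\delta}\,\E\,a(\theta_t)^K\,\d t\le CV .
\]
Finally, $d(x_t,Ny_t)\le\kappa(y_t)\,d_N(\theta_t)$ and $2\delta=1/(2K)$. Hence
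\[
(1+t)^\delta\min\{1,d(x_t,Ny_t)\}\le C\,(1+t)^{2\delta}\sqrt{a(\theta_t)}=C\,M_t^{1/(2K)} .
\]
Taking $\ell=(\lambda/C)^{2K}$ proves \eqref{eq main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem driftless}]
We use the deterministic clock
\[
\tau(t)=\int_0^t(1+|v_{t'}|^2)\,\kappa(y_{t'})^{1/\delta}\,\d t'\ge t .
\]
Because $X_0=0$, the reparametrized curve $y$ is again a reference. Its input $v/\eta$ has norm at most $1$. In the new time, the closed loop is \eqref{eq plant}, \eqref{eq feedback} with learning rate $1$, driven by the Brownian motions obtained from $\int\sqrt\eta\,\d B^i$.

From $\frac{\d}{\d t}\Ad_{y_t}=\Ad_{y_t}\sum_iv_i\ad_{X_i}$ and the corresponding formula for the inverse, we get $|\frac{\d}{\d t}\kappa(y_t)|\le C|v_t|\,\kappa(y_t)$. It follows that
\[
\frac{\d}{\d\tau}\,\kappa(y)^{1/\delta}\le\frac{C\,|v|\,\kappa(y)^{1/\delta}}{(1+|v|^2)\,\kappa(y)^{1/\delta}}\le C .
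\]
Thus $\kappa(y)\le C\kappa(y_0)(1+\tau)^\delta$. The reparametrized reference therefore belongs to $\mathcal R_A$ with $A=C\kappa(y_0)$. Theorem \ref{theorem main} gives \eqref{eq main} with the weight $(1+\tau(t))^\delta$, which is at least $(1+t)^\delta$.
\end{proof}

\end{document}
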